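\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\J}{\mathcal{J}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\Sal}{\mathbf{S}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short analysis of the first-order observability of saturated induction motors, with and without signal injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the saturated induction motor with unknown constant load is first-order observable from its stator currents if and only if the stator speed is nonzero. This result of Combes, Malrait, Martin and Rouchon concerns regular equilibria, where the rotor flux is nonzero and two $2\times2$ matrices are invertible. Our proof substitutes the rotor equation into the stator equation, and needs neither an observability matrix nor closeness to the unsaturated model. It also gives an exact test for the effect of signal injection. For the energy function and parameters that these authors examined numerically, we prove that injection restores observability at every regular equilibrium, for all injection directions except at most one. This exception does occur.
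\end{abstract}

\section{Introduction}

A ``sensorless'' drive must infer the fluxes, speed and load of an Induction Motor (IM) from the stator voltages and currents. This is hard near zero stator speed, where observability is lost. For the unsaturated IM the loss has been studied through rank conditions~\cite{Canudas2000,Koteich2016} and through indistinguishable trajectories~\cite{Ibarra2004}. Basic, Malrait and Rouchon~\cite{Basic2010} showed, by counting steady-state equations, that it persists under magnetic saturation.

The usual remedy is High-Frequency (HF) signal injection~\cite{Jansen1995}. Its benefit for the saturated IM was explained by Combes, Malrait, Martin and Rouchon~\cite{Combes2015}, whose main result has two parts. Without injection, and under non-degeneracy assumptions, the motor is first-order observable exactly when the stator speed is nonzero. Their proof differentiates the currents twice and assembles a $6\times6$ matrix. It finds the rank by comparison with the unsaturated motor, and then treats the higher derivatives. With injection, observability is recovered at zero stator speed. This second part is supported by numerically computed condition numbers for one quartic energy function.

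In this paper we solve directly for the motions of the linearized motor that leave the current unchanged, which is the linear counterpart of the viewpoint of~\cite{Ibarra2004}. At a regular equilibrium (a condition contained in the assumptions of~\cite{Combes2015}), they reduce to one equation for the speed variation,
\[
	\delta\dot\omega\,w+\omega_s\,\delta\omega\,\J w=0,
\]
where $\omega_s$ is the stator speed, $w$ is a nonzero plane vector and $\J$ is the quarter turn. The first part follows because $w$ and $\J w$ are independent; such an independence is also used in~\cite{Jebai2012} for the permanent magnet motor. The second part then amounts to checking that the saliency varies along a single direction. For the quartic energy and the parameters of~\cite{Combes2015}, we do this by hand at every regular equilibrium. At most one injection direction has to be excluded at each equilibrium, and we show that this proviso is necessary. We do not address the numerical conditioning of particular algorithms, which~\cite{Combes2015} also discusses.

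Section~\ref{sec:nohf} recalls the model and proves the first part. Section~\ref{sec:hf} describes the measurement created by injection, and section~\ref{sec:obshf} proves the second part.

\section{The saturated IM with current measurements only}\label{sec:nohf}

\subsection{The energy-based model}

The model is that of~\cite{Jebai2014,Combes2015}, written in the $dq$~frame:
\begin{subequations}\label{eq:model}
\begin{align}
	\dot\phi_s &= u_s-R_s i_s-\omega_s\J\phi_s\\
	\dot\phi_r &= -R_r i_r-(\omega_s-\omega)\J\phi_r \label{eq:model:r}\\
	\tfrac{J_l}{n}\dot\omega &= -n\phi_s^T\J i_s-T_l,\qquad \dot T_l=0,
\end{align}
\end{subequations}
with $\J:=\bigl(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr)$ and positive constants $R_s,R_r,J_l,n$. The state consists of the fluxes $\phi_s,\phi_r\in\mathbb{R}^2$, the rotor speed~$\omega$ and the load torque~$T_l$. The inputs are $u_s$ and~$\omega_s$, and the output is~$i_s$.

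The currents derive from a smooth magnetic energy $\Hm(\phi_s,\phi_r)$ by $i_s=\partial\Hm/\partial\phi_s$ and $i_r=\partial\Hm/\partial\phi_r$. Their variations are
\[
	\begin{pmatrix}\delta i_s\\ \delta i_r\end{pmatrix}
	=\begin{pmatrix}H_{ss}&H_{sr}\\H_{rs}&H_{rr}\end{pmatrix}
	\begin{pmatrix}\delta\phi_s\\ \delta\phi_r\end{pmatrix},
\]
where the matrix is the Hessian of~$\Hm$. From now on, quantities without~$\delta$ are evaluated at an equilibrium of~\eqref{eq:model}, and $\omega_g:=\omega_s-\omega$. When $H_{sr}$ is invertible, we set
\begin{align*}
	K&:=-H_{sr}^{-1}H_{ss}\\
	N&:=R_r(H_{rs}+H_{rr}K)+\omega_g\J K-\omega_sK\J.
\end{align*}
The equilibrium is \emph{regular} if $\phi_r\neq0$ and both $H_{sr}$ and $N$ are invertible. In that case
\[
	w:=N^{-1}\J\phi_r\neq0.
\]

Regularity adds nothing to the assumptions of~\cite[Sec.~II-B]{Combes2015}. The matrices $H_{sr}$ and $M=H_{sr}N$ are taken there to be invertible, and the vector $v=H_{sr}\J\phi_r$ is tacitly nonzero. We do not need the further assumption that $M$ is close to a matrix $\lambda\Id+\mu\J$.

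\subsection{First-order observability}

Call \emph{hidden} a solution of the linearized system with $\delta u_s=0$ and $\delta\omega_s=0$ along which $\delta i_s$ vanishes identically. First-order observability means that zero is the only hidden solution.

\begin{theorem}\label{thm:nohf}
At a regular equilibrium, the IM is first-order observable if and only if $\omega_s\neq0$. When $\omega_s=0$, the hidden solutions are the constant multiples of
\begin{equation}\label{eq:line}
	(\delta\phi_s,\delta\phi_r,\delta\omega,\delta T_l)=(w,\;Kw,\;1,\;n\,i_s^T\J w).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The condition $\delta i_s=0$ means $\delta\phi_r=K\delta\phi_s$. Under this condition the linearization of~\eqref{eq:model} is
\begin{subequations}\label{eq:lin}
\begin{align}
	\delta\dot\phi_s&=-\omega_s\J\delta\phi_s\label{eq:lin:s}\\
	\delta\dot\phi_r&=-R_r\delta i_r-\omega_g\J\delta\phi_r+\J\phi_r\,\delta\omega\label{eq:lin:r}\\
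	\tfrac{J_l}{n}\delta\dot\omega&=n\,i_s^T\J\delta\phi_s-\delta T_l.\label{eq:lin:m}
\end{align}
\end{subequations}
By~\eqref{eq:lin:s} we have $\delta\dot\phi_r=-\omega_sK\J\delta\phi_s$, so~\eqref{eq:lin:r} reads $N\delta\phi_s=\J\phi_r\,\delta\omega$, that is,
\begin{equation}\label{eq:key}
	\delta\phi_s=\delta\omega\,w.
\end{equation}
Substituting into~\eqref{eq:lin:s} gives
\[
	\delta\dot\omega\,w+\omega_s\,\delta\omega\,\J w=0.
\]
As $w$ and $\J w$ are independent, $\delta\dot\omega=0$ and $\omega_s\delta\omega=0$. By~\eqref{eq:lin:m}, the solution is then the constant~$\delta\omega$ times~\eqref{eq:line}, and it vanishes if $\omega_s\neq0$. Conversely, \eqref{eq:line} satisfies $\delta i_s=0$ and~\eqref{eq:lin} if $\omega_s=0$.
\end{IEEEproof}

Notice that two derivatives of the current suffice, as in~\cite{Combes2015}. Indeed, \eqref{eq:key} holds at any instant where $\delta i_s$ and its first derivative vanish. If the second derivative also vanishes, the derivative of~\eqref{eq:key} holds at that instant too, and the proof uses nothing more.

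The loss of observability at $\omega_s=0$ does not even require regularity. A constant vector satisfies~\eqref{eq:lin:s} automatically, which leaves five equations for six unknowns; this is the argument of~\cite{Basic2010}.

\section{The information brought by HF signal injection}\label{sec:hf}

\subsection{The virtual measurement}

Add to the voltage a pulsating signal $\ut\,s(\Omega t)$, where $\ut\in\mathbb{R}^2$ is nonzero, $s$ is $1$-periodic with zero mean and $\Omega$ is large. By averaging~\cite{Combes2016,Combes2015}, the mean variables still obey~\eqref{eq:model}, and the leading current ripple has an amplitude proportional to $\Sal\ut$. Here
\[
	\Sal(\phi_s,\phi_r):=\frac{\partial^2\Hm}{\partial\phi_s^2}(\phi_s,\phi_r)
\]
is the saliency matrix. As in~\cite{Combes2015}, the \emph{IM with signal injection} is by definition system~\eqref{eq:model} with the two outputs $i_s$ and $\Sal\ut$. Averaging motivates this definition but plays no role in the proofs.

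\subsection{The saliency matrix of the quartic energy}\label{sec:quartic}

With $p:=\phi_s+\phi_r$ and $q:=\phi_s-\phi_r$, the saturated energy of~\cite{Combes2015} is
\begin{equation}\label{eq:H}
	\Hm=\frac{1+\varepsilon_m\norm{p}^2}{4(2L_m+L_l)}\norm{p}^2
	+\frac{1+\varepsilon_l\norm{p}^2}{4L_l}\norm{q}^2,
\end{equation}
where the four parameters are positive. Up to a positive factor, which is irrelevant below, it equals
\[
	\tfrac{A}{2}\norm{p}^2+\tfrac{B}{2}\norm{q}^2+\tfrac{\kappa}{4}\norm{p}^4+\tfrac12\norm{p}^2\norm{q}^2,
\]
with
\[
	B:=\frac1{\varepsilon_l},\quad A:=\frac{L_l\,B}{2L_m+L_l}<B,\quad
	\kappa:=\frac{2\varepsilon_mL_l}{\varepsilon_l(2L_m+L_l)}.
\]
The values of~\cite[Table~II]{Combes2015} give $A/B=1/8$ and $\kappa=1/40$. Setting $f:=A+\kappa\norm{p}^2+\norm{q}^2$ and $g:=B+\norm{p}^2$, we find
\begin{gather*}
	i_s=fp+gq,\qquad i_r=fp-gq,\\
	\Sal=(f+g)\Id+2\kappa\,pp^T+2(pq^T+qp^T).
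\end{gather*}

Consider an equilibrium with $\phi_r\neq0$. By~\eqref{eq:model:r} it satisfies $\phi_r^Ti_r=0$, which rules out $p=0$. We rotate the frame and take $\norm{p}$ as the unit of flux, so that $p=(1,0)^T$. This divides $A$ and $B$ by the former value of $\norm{p}^2$ and leaves $\kappa$ unchanged. With $e:=1-q_1$ and $c:=gq_1-f$, the relation $\phi_r^Ti_r=0$ becomes
\begin{equation}\label{eq:equil}
	ec=gq_2^2.
\end{equation}
In particular $e\neq0$, since $e=0$ would give $q=p$.

We call the equilibrium \emph{ordinary} if $e>0$, that is, if $(\phi_s+\phi_r)^T\phi_r>0$. This is the case in normal operation, where the stator and rotor fluxes make an acute angle.

Finally, for a variation with $\delta p=(x,y)^T$, we have $\delta g=2x$ and
\begin{equation}\label{eq:dS}
\begin{aligned}
	\delta\Sal_{22}&=\delta f+2x+4q_2y\\
	\delta\Sal_{11}-\delta\Sal_{22}&=4\bigl((\kappa+q_1)x-q_2y+\delta q_1\bigr)\\
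	\delta\Sal_{12}&=2\bigl(q_2x+(\kappa+q_1)y+\delta q_2\bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:inj}
For the energy~\eqref{eq:H}, at an ordinary equilibrium, $\delta i_s=0$ and $\delta\Sal=0$ imply $\delta\phi_s=\delta\phi_r=0$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:dS}, $\delta\Sal=0$ means
\begin{equation}\label{eq:dq}
	\delta q=-(\kappa+q_1)\delta p-q_2\J\delta p,\quad \delta f=-2x-4q_2y.
\end{equation}
Insert this into $0=\delta i_s=f\delta p+g\,\delta q+\delta f\,p+2xq$. With $m:=c+\kappa g$, we get
\begin{equation}\label{eq:sys}
	\begin{pmatrix}m+2e&(4-g)q_2\\(g-2)q_2&m\end{pmatrix}
	\begin{pmatrix}x\\y\end{pmatrix}=0.
\end{equation}
Since $em=gq_2^2+\kappa ge$ by~\eqref{eq:equil}, the determinant is
\[
	m^2+\bigl((g-2)^2+4\bigr)q_2^2+2\kappa ge,
\]
which is positive because $e>0$. Hence $\delta p=0$, and $\delta q=0$ by~\eqref{eq:dq}.
\end{IEEEproof}

\section{Recovery of observability by signal injection}\label{sec:obshf}

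At a regular equilibrium with $\omega_s\neq0$, the current alone gives observability. When $\omega_s=0$, the virtual measurement has only the direction~\eqref{eq:line} to detect. Let $\Sal'$ be the derivative of~$\Sal$ along $(\delta\phi_s,\delta\phi_r)=(w,Kw)$.

\begin{theorem}\label{thm:hf}
Consider a regular equilibrium with $\omega_s=0$.
\begin{enumerate}
	\item For any energy, the IM with signal injection is first-order observable if and only if $\Sal'\ut\neq0$.
	\item For the energy~\eqref{eq:H}, assume that the equilibrium is ordinary or that $\kappa<2$. Then $\Sal'\ut\neq0$ for all directions of~$\ut$ except at most one.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:nohf}, the solutions with $\delta i_s\equiv0$ are the multiples of~\eqref{eq:line}. Along them the second output varies by $\delta\omega\,\Sal'\ut$, which proves the first claim.

For the second claim it suffices to show $\Sal'\neq0$, as the kernel of~$\Sal'$ is then at most a line. At an ordinary equilibrium this is Lemma~\ref{lem:inj}, since $w\neq0$. The other equilibria, whose fluxes make an obtuse angle, are treated in the appendix for $\kappa<2$.
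\end{IEEEproof}

As $\kappa=1/40$ for the motor of~\cite{Combes2015}, the theorem covers all its regular equilibria with $\omega_s=0$, whatever the flux and the load. The condition $\Sal'\ut\neq0$ is also equivalent to the full rank of the matrix~$\mathcal{O}_s$ evaluated numerically there, because~\eqref{eq:key} uses only one derivative of the current. We end with three comments on the hypotheses.

\emph{Saturation alone is not enough.} Take an unloaded equilibrium of~\eqref{eq:H} with $\omega_s=0$ and $q_2=c=0$, so that $i_r=0$ and $\omega_g=0$. The variation $\delta p=(0,1)^T$, $\delta q=(0,-q_1)^T$ gives $\delta f=\delta g=0$ and $\delta i_s=0$, with $\delta i_r$ parallel to~$\J\phi_r$. By~\eqref{eq:lin} it extends to a constant hidden solution, and by~\eqref{eq:dS}
\begin{equation}\label{eq:noload}
	\delta\Sal=\begin{pmatrix}0&2\kappa\\2\kappa&0\end{pmatrix}.
\end{equation}
If we allow $\varepsilon_m=0$, then $\kappa=0$ and no injection restores observability at this point, although the motor is saturated and salient. The second claim therefore cannot hold for every saturated energy.

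\emph{The exceptional direction occurs.} Take the parameters of~\cite{Combes2015} and $\omega_s=0$, and let the flux tend to zero, so that $B\to\infty$ in our units. In the limit the motor is unsaturated, $f/g=1/8$, and~\eqref{eq:equil} is the circle $(1-q_1)(q_1-\frac18)=q_2^2$. Its points with $q_1<1$ are regular, since $H_{sr}$ is a nonzero multiple of~$\Id$ and $N=\lambda\Id+\mu\J$ with $\lambda\neq0$.

By~\eqref{eq:model:r}, \eqref{eq:lin:r} and the skew-symmetry of~$\J$, every constant hidden solution satisfies
\begin{equation}\label{eq:tangent}
	\delta(\phi_r^Ti_r)=0.
\end{equation}
In the limit, $\delta i_s=0$ and~\eqref{eq:tangent} read $\delta q=-\delta p/8$ and $(25p-88q)^T\delta p=0$. At $q_1=25/88$ we may thus take $\delta p=(1,0)^T$. Then~\eqref{eq:dS} gives $\delta\Sal_{11}>\delta\Sal_{22}>1>|\delta\Sal_{12}|$, so $\det\Sal'>0$. At $q_1=1/8$, $\det\Sal'<0$ by~\eqref{eq:noload}.

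The equations, divided by~$g$, depend smoothly on~$1/B$. For every small enough flux there is therefore an arc of regular equilibria on which $\det\Sal'$ changes sign, hence vanishes. Rotating the corresponding equilibrium brings the kernel of~$\Sal'$ onto any given direction, so no fixed~$\ut$ works at all regular equilibria.

\emph{Regularity can be dropped at the cost of one more direction.} Take any ordinary equilibrium of~\eqref{eq:H}, with any~$\omega_s$. Then $q_1>0$ by~\eqref{eq:equil}, and $f+g>1+q_2^2\geq2|q_2|$. So $H_{ss}=\Sal$ is strictly diagonally dominant, and the flux variations with $\delta i_s=0$ form a plane. By Lemma~\ref{lem:inj}, $\delta\Sal$ maps it injectively onto a plane of symmetric matrices.

The singular symmetric matrices form a circular cone, which meets this plane in at most two lines. For $\ut$ outside the at most two corresponding kernels, $\delta i_s=0$ and $\delta\Sal\,\ut=0$ force $\delta\phi_s=\delta\phi_r=0$. Then $\delta\omega=\delta T_l=0$ by~\eqref{eq:lin}, and the IM with signal injection is first-order observable.

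\section{Conclusion}

At a regular equilibrium, a stator flux error that leaves the current unchanged must rotate at the stator speed while staying on a fixed line. It can therefore exist only at zero stator speed. Signal injection removes it exactly when the virtual measurement varies along that line. For the saturated model and parameters of~\cite{Combes2015}, this holds at each regular equilibrium for all injection directions but at most one.

\section*{Appendix: equilibria that are not ordinary}

Let $e<0$ and $\kappa<2$, and suppose $\Sal'=0$. The hidden solution~\eqref{eq:line} then satisfies~\eqref{eq:dq} and~\eqref{eq:sys}, whose derivation did not use the sign of~$e$. Moreover $\delta p\neq0$, by~\eqref{eq:dq} and $w\neq0$. Comparing~\eqref{eq:dq} with $\delta f=2\kappa x+2q^T\delta q$ gives, for $z:=q_2y$,
\[
	(2-\kappa)z=(\norm{q}^2-1-\kappa e)\,x.
\]
If $x=0$, then $y\neq0$, so $q_2=0$. Then $c=0$ by~\eqref{eq:equil} and $m=\kappa g\neq0$, contradicting~\eqref{eq:sys}. We may thus scale the solution so that $x=1$. Since $q_1>1$,
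\[
	2z>\norm{q}^2-1>-2e>0,
\]
and~\eqref{eq:sys} gives
\[
	m=-2e+(g-4)z,\qquad mz=(2-g)q_2^2.
\]
If $g\leq2$, the first equation gives $m<0$ and the second $m\geq0$. Hence $g>2$ and $m\leq0$, that is, $-c\geq\kappa g>2\kappa$. It follows that
\[
	0<-c<f-g=A-B+\kappa+\norm{q}^2-1<-\tfrac{c}{2}+2z,
\]
so $f>g$ and $-c<4z$.

On the other hand, \eqref{eq:tangent} reads
\[
	(\delta p-\delta q)^Ti_r+(p-q)^T\delta i_r=0,
\]
where $i_r=-(c,gq_2)^T$ and $\delta i_r=\delta i_s-2\delta(gq)=-2g\,\delta q-4q$. Expanding with~\eqref{eq:equil} and~\eqref{eq:dq},
\begin{align*}
	-(2+\kappa)c={}&(f+3g+3\kappa g)z\\
	&+2(g-2)(\norm{q}^2-q_1)-2\kappa ge.
\end{align*}
The last two terms are positive and $f>g>2$, so the right-hand side exceeds $(8+6\kappa)z$. Hence $-c>4z$, a contradiction.

\begin{thebibliography}{9}

\bibitem{Canudas2000}
C.~Canudas de Wit, A.~Youssef, J.-P. Barbot, P.~Martin, and F.~Malrait, ``Observability conditions of induction motors at low frequencies,'' in \emph{Proc. 39th IEEE Conference on Decision and Control}, 2000, pp. 2044--2049.

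\bibitem{Koteich2016}
M.~Koteich, G.~Duc, A.~Maloum, and G.~Sandou, ``Observability of sensorless electric drives,'' arXiv:1602.04468, 2016.

\bibitem{Ibarra2004}
S.~Ibarra-Rojas, J.~Moreno, and G.~Espinosa-P\'erez, ``Global observability analysis of sensorless induction motors,'' \emph{Automatica}, vol.~40, no.~6, pp. 1079--1085, 2004.

\bibitem{Basic2010}
D.~Basic, F.~Malrait, and P.~Rouchon, ``Euler-Lagrange models with complex currents of three-phase electrical machines and observability issues,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~1, pp. 212--217, 2010.

\bibitem{Jansen1995}
P.~Jansen and R.~Lorenz, ``Transducerless position and velocity estimation in induction and salient AC machines,'' \emph{IEEE Transactions on Industry Applications}, vol.~31, no.~2, pp. 240--247, 1995.

\bibitem{Combes2015}
P.~Combes, F.~Malrait, P.~Martin, and P.~Rouchon, ``An analysis of the benefits of signal injection for low-speed sensorless control of induction motors,'' arXiv:1511.09349, 2015.

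\bibitem{Jebai2012}
A.~K. Jebai, F.~Malrait, P.~Martin, and P.~Rouchon, ``Signal injection and averaging for position estimation of permanent-magnet synchronous motors,'' in \emph{Proc. 51st IEEE Conference on Decision and Control}, 2012, pp. 7608--7613; arXiv:1203.5672.

\bibitem{Jebai2014}
A.~K. Jebai, P.~Combes, F.~Malrait, P.~Martin, and P.~Rouchon, ``Energy-based modeling of electric motors,'' in \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014, pp. 6009--6016.

\bibitem{Combes2016}
P.~Combes, A.~K. Jebai, F.~Malrait, P.~Martin, and P.~Rouchon, ``Adding virtual measurements by signal injection,'' arXiv:1510.00338, 2015.

\end{thebibliography}

\end{document}
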